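# Minimax Forward and Backward Learning under Zero-Mean Task Changes of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sequences of evolving classification tasks usually require consecutive tasks to be close. This paper shows that closeness is unnecessary when the changes have conditional mean zero, and determines how much information can then be transferred in each direction. For $k$ noiseless tasks with $n$ samples each, classes of VC dimension $d$, and $b$ backward steps, the minimax effective sample size is $n(1+b+k/d)$ up to logarithmic factors. In particular, every VC class can be learned by forward learning alone, even though uniform convergence fails. However, forward learning can require about $d^2$ samples where forward and backward learning requires only about $d$. We also determine the minimax excess errors of both types of learning for noisy tasks.

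## 1 Introduction

A task with few samples can be learned with help from the tasks that precede it (forward learning) and from those that succeed it (backward learning). Álvarez, Mazuelas, and Lozano [1, 2] study this transfer when the changes between consecutive distributions are independent and zero-mean. They bound the effective sample size (ESS) of minimax risk classifiers built on Kalman filtering and smoothing. The bounds in [1] are symmetric in the numbers of preceding and succeeding tasks, and they level off at a value set by the size of the changes. This leaves two questions. Is the zero mean alone enough for transfer? And can backward learning provide substantially more than the best forward method?

Existing theory for drifting distributions relies on small changes. With changes of size $\Delta$, the optimal excess error is of order $(d\Delta)^{1/3}$ [3], and this rate can be nearly attained without knowing $\Delta$ [4]. If the changes are unrestricted, each of them can cost order $d$ new mistakes, even for half-spaces and a fixed labeling rule [6] (see also [5]).

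Other positive results constrain the distributions through a reference measure or a prescribed family [7, 8], or assume exchangeable samples [9]. Zero-mean changes provide none of these properties. They produce conditionally identically distributed samples [10], and each task can concentrate on a region where no preceding sample has fallen.

This paper answers both questions affirmatively, with upper and lower bounds that match up to logarithmic factors. The main contributions are as follows.

- We prove that forward learning attains error $\tilde O(d^2/(nj))$ on the $j$-th noiseless task, for every class of VC dimension $d$ and with no bound on the size of the changes.
- We construct classes for which the quadratic dependence on $d$ is necessary for every forward method.
- We show that the optimal ESS with $b$ backward steps is $n(1+b+k/d)$ up to logarithmic factors. In the worst case, one succeeding task is thus worth about $d$ preceding tasks.
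- We determine the minimax excess error for noisy tasks, both with forward learning and with forward and backward learning.

The methods are assembled from known procedures [11, 12]. The new ingredients are an approximation lemma that replaces uniform convergence and a lower-bound construction based on Otto's acyclic groups [13].

**Notations.** We write $[R]=\{1,\dots,R\}$ and $\mathbb I\{\cdot\}$ for the indicator function. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors. For a distribution $\mu$ over instances, $\mu(h\ne h')$ is the probability that $h$ and $h'$ disagree.

## 2 Preliminaries

This section describes the model and the performance measures, and then explains why the usual analysis does not apply.

### 2.1 Problem formulation

Let $\mathcal H$ be a class of measurable classifiers from $\mathcal X$ to $\{0,1\}$ with VC dimension at most $d$, where $d\ge1$. To avoid measurability issues, we take $\mathcal H$ countable and fix an enumeration. By Sauer's lemma, $\mathcal H$ realizes at most $(N+1)^d$ labelings of $N$ instances. The error probability of a possibly randomized rule $h$ under a distribution $p$ on $\mathcal X\times\{0,1\}$ is denoted by $\ell(h,p)$.

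The tasks are random distributions $p_1,\dots,p_k$ that form a martingale:

$$\mathbb E\{p_{j+1}(A)\mid p_1,\dots,p_j\}=p_j(A)\quad\text{for every measurable }A. \tag{1}$$

Given the tasks, the sample sets $D_1,\dots,D_k$ are independent, and $D_j$ consists of $n$ i.i.d. samples from $p_j$. The sequence is *noiseless* if some $h\in\mathcal H$ has $\ell(h,p_j)=0$ almost surely for all $j$.

Condition (1) holds when the changes are zero-mean and independent of each other and of $p_1$, as in [1]. Independence, however, limits the total movement. On a countable space, it turns $p_k(z)\ge0$ into $\sum_j\operatorname{ess\,sup}\,(p_j(z)-p_{j+1}(z))\le\mathbb E\,p_1(z)$. Summing over $z$ shows that the expected total variation distances between consecutive tasks add up to at most one. Under (1), all these distances can be close to one. Our upper bounds cover both models, while our lower bounds use dependent changes.

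A method with $b\in\{0,\dots,k-1\}$ *backward steps* obtains the rule $\hat h_j$ from $D_1,\dots,D_{\min\{j+b,k\}}$. The case $b=0$ is forward learning. The *averaged excess error* of a method is

$$\frac1k\sum_{j=1}^k\big(\mathbb E\,\ell(\hat h_j,p_j)-L_j\big),\qquad L_j=\mathbb E\inf_{h\in\mathcal H}\ell(h,p_j).$$

For each class, take the infimum of this quantity over methods in the worst case over sequences satisfying (1). We denote by $\mathcal E_b(d,n,k)$ the supremum of the result over classes of VC dimension at most $d$. We denote by $\mathcal E_b^0(d,n,k)$ the same quantity for noiseless sequences.

A single noiseless task with $N$ samples has minimax error of order $\min\{1,d/N\}$ [12]. We therefore say that an error of that order corresponds to an ESS of $N$.

### 2.2 Consequences of zero-mean changes

Let $\varphi$ be a bounded function on $\mathcal X\times\{0,1\}$ determined by $p_1,\dots,p_i$, $D_1,\dots,D_i$, and independent coin tosses. Given $p_1,\dots,p_i$, this function is independent of the later tasks. Hence (1) gives

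$$\mathbb E\int\varphi\,dp_j=\mathbb E\int\varphi\,dp_i\qquad\text{for all }j\ge i. \tag{2}$$

A rule thus keeps its expected error on all later tasks. In particular, $L_1\ge L_2\ge\dots\ge L_k$.

Identity (2) does not yield uniform convergence. Take intervals as classifiers, all labels equal to zero, and $n=1$. Let the instances of task $j$ be uniform on an interval $I_j$, where $I_{j+1}$ is chosen uniformly among $k^2$ equal parts of $I_j$. With probability at least $1-1/k$, no preceding sample lies in $I_j$, so that one half of $I_j$ contains none of the first $j$ samples. The indicator of that half fits all these samples and has error $1/2$ on task $j$. Therefore, an empirical risk minimizer can fail for every choice of window or sample weights.

## 3 Forward learning with changes of arbitrary size

This section describes a forward method, bounds its error, and shows that the bound cannot be substantially improved.

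### 3.1 Forward learning

The method is the cover-and-aggregate scheme that Lazaric and Munos [11] introduced for i.i.d. instances. For task $j$, choose a window $W\le j$ with $nW\ge2$ and a rate $\eta\in(0,1]$. List the samples of tasks $j-W+1,\dots,j$ in order as $(x_t,y_t)$, and put $m=\lfloor nW/2\rfloor$.

1. For each labeling of $x_1,\dots,x_m$ realized by $\mathcal H$, keep the first classifier that realizes it. These classifiers are the *candidates*.
2. For $t=m+1,\dots,2m$, let $\pi_t$ be the distribution over candidates with $\pi_t(f)\propto\exp\big(-\eta\sum_{m<s<t}\mathbb I\{f(x_s)\ne y_s\}\big)$.
3. Draw $\hat h_j$ from the average of $\pi_{m+1},\dots,\pi_{2m}$.

### 3.2 Performance guarantees and limits with forward learning

The first result bounds the error on each individual task.

**Theorem 1.** Let $\bar d=\lceil(2d+1)\log_2(2m+1)\rceil$. For every sequence satisfying (1),

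$$\mathbb E\,\ell(\hat h_j,p_j)\le(1+\eta)\left(L_{j-W+1}+\min\Big\{\frac{33\bar d^{\,2}}m,\frac{9\bar d}n\Big\}+\frac{\bar d}{\eta m}\right). \tag{3}$$

In particular, for noiseless sequences, taking $W=j$ and $\eta=1$ gives

$$\mathbb E\,\ell(\hat h_j,p_j)\lesssim\frac{d^2\log^2(2nj)}{nj}. \tag{4}$$

*Proof.* See Appendix A.

The bound (4) tends to zero with a single sample per task, however large the changes are. Constant sequences satisfy (1), so finite VC dimension is also necessary for learning.

The example in Section 2.2 shows that the candidate with the correct labels can be useless. The proof shows that some other candidate is accurate. It changes a few labels at random until the resulting labeling almost determines the classifier on the current task. About $d$ changes suffice, and each adds an error of about $d/m$. The next result shows that the product $d^2/m$ is unavoidable.

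**Theorem 2.** For every integer $R\ge2$, there is a finite class of VC dimension $O(R\log^2R)$ with the following property. For all $n$, $k$, and $b$, every method with $b$ backward steps has averaged error at least

$$\frac3{32}\min\Big\{1,\frac{R}{n(1+b+k/R)}\Big\}$$

on some noiseless sequence satisfying (1).

*Proof.* See Appendix B.

For this class, forward learning with $n\le R$ has constant error until the total number of samples exceeds $R^2$.

## 4 Forward and backward learning with changes of arbitrary size

This section bounds the error of methods that use succeeding tasks, and then characterizes the optimal ESS.

### 4.1 Forward and backward learning

Divide the sequence into blocks of $W\le b+1$ consecutive tasks, where the last block may be shorter. The rule for each task can use all the samples in its block. For noisy tasks, we minimize the empirical error over the block.

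For noiseless tasks, we use the one-inclusion predictor [12]. On any finite sample labeled by a classifier in $\mathcal H$, at most $d$ of its leave-one-out predictions are wrong. The rule $\hat h_j$ is this predictor trained on the block after removing a uniformly chosen sample of $D_j$.

### 4.2 Performance guarantees and optimal effective sample sizes

These methods have errors that depend only linearly on $d$ through the ratio $d/(nW)$.

**Theorem 3.** Under (1), the one-inclusion method has averaged error at most $2d/(nW)$ on noiseless sequences. Empirical error minimization over blocks has averaged excess error at most $(W-1)/k+O\big(\sqrt{d/(nW)}\big)$ on all sequences.

*Proof.* See Appendix C.

Together, the three theorems determine the ESS for every number of backward steps.

**Theorem 4.** For all $d,n,k\ge1$ and $0\le b<k$, let

$$n_b=n\Big(1+b+\frac kd\Big).$$

Then

$$\frac1{\log^4(2d)}\min\Big\{1,\frac d{n_b}\Big\}\ \lesssim\ \mathcal E_b^0(d,n,k)\ \lesssim\ \log^3(2nk)\min\Big\{1,\frac d{n_b}\Big\}.$$

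*Proof.* See Appendix D.

Up to logarithmic factors, the ESS has three regimes in the worst case. With $k\le d$, forward learning does not improve on single-task learning. With $k>d$ and $b\le k/d$, the ESS is $nk/d$, and the backward steps do not change its order. With $b>k/d$, the ESS is $nb$, and it reaches $nk$ when the whole sequence is used.

The last result removes the assumption of noiseless labels.

**Theorem 5.** For all $d,n,k\ge1$, let

$$\alpha=\min\Big\{1,\sqrt{\frac dn},\Big(\frac d{nk}\Big)^{1/3}\Big\},\qquad\beta=\min\Big\{1,\frac dn,\frac d{\sqrt{nk}}\Big\}.$$

If $b+1\ge\alpha k$, then $\mathcal E_b(d,n,k)\asymp\alpha$. For forward learning,

$$\alpha+\frac\beta{\log^2(2d)}\ \lesssim\ \mathcal E_0(d,n,k)\ \lesssim\ (\alpha+\beta)\log^3(2nk).$$

*Proof.* See Appendix E.

Each task is compared here with its own best classifier, which can change arbitrarily often. The term $\beta$ is the cost of not using succeeding tasks. It is at most $\alpha$ when $n\ge d^2$ or $nk\ge d^4$, but it can dominate for small sample sizes. For instance, $n=1$ and $k=d^2$ give $\alpha=d^{-1/3}$ and $\beta=1$.

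## 5 Conclusion

Changes with conditional mean zero allow every VC class to be learned across tasks, regardless of their size. The two directions of transfer are not equivalent, since backward learning can multiply the optimal ESS by nearly the VC dimension. The results concern sample sizes, and the methods are not computationally efficient in general. It remains open to close the logarithmic gaps and to decide whether the quadratic dependence also occurs for linear classifiers.

## References

[1] V. Álvarez, S. Mazuelas, and J. A. Lozano. Minimax forward and backward learning of evolving tasks with performance guarantees. *NeurIPS*, 2023.

[2] V. Álvarez, S. Mazuelas, and J. A. Lozano. Supervised learning with evolving tasks and performance guarantees. *Journal of Machine Learning Research*, 26, 2025.

[3] P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37, 1999.

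[4] A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

[5] C. Wu, A. Grama, and W. Szpankowski. Online learning in dynamically changing environments. *COLT*, 2023.

[6] C. Aberlé, E. Quinn, and A. Saday. Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238, 2026.

[7] N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[8] M. Blanchard, A. Shetty, and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

[9] V. Pestov. Predictive PAC learnability: a paradigm for learning from exchangeable input data. arXiv:1006.1129, 2010.

[10] P. Berti, L. Pratelli, and P. Rigo. Limit theorems for a class of identically distributed random variables. *Annals of Probability*, 32, 2004.

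[11] A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.

[12] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[13] M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *Journal of the ACM*, 59, 2012. See also: Acyclicity in finite groups and groupoids, arXiv:1806.08664, Sections 3–5.

[14] F. Canavoi and M. Otto. Cayley structures and common knowledge. arXiv:1909.11521, 2019.

[15] M. Bays, I. Kaplan, and P. Simon. Density of compressible types and some consequences. arXiv preprint, 2021.

[16] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

[17] F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory, Series B*, 16, 1974.

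[18] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## Appendix A. Proof of Theorem 1

Let $\mu_t$ be the instance marginal of the task that produced $(x_t,y_t)$. Fix $\varepsilon>0$, and let $h^*$ be the first classifier in $\mathcal H$ whose error on $p_{j-W+1}$ is within $\varepsilon$ of the infimum. Note that $2^{\bar d}\ge(2m+1)^{2d+1}$ and $\bar d\ge5$.

The first lemma is the classical double-sample argument.

**Lemma 1.** Condition on the tasks, and let $x_1',\dots,x_m'$ be an independent copy of $x_1,\dots,x_m$. Consider the pairs $h,h'\in\mathcal H$ that agree on the copy.

(a) Except with probability $1/(2m)$, every such pair disagrees at fewer than $\bar d$ of $x_1,\dots,x_m$.

(b) Except with probability $1/m$, every such pair satisfies $\sum_{t\le m}\mu_t(h\ne h')<2\bar d$.

*Proof.* There are at most $(2m+1)^{2d}$ disagreement patterns on the $2m$ instances. Swap each $x_t$ with $x_t'$ independently with probability $1/2$, which preserves the joint law. A fixed pattern then violates (a) with probability at most $2^{-\bar d}$, and (a) follows.

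If the copy admits a pair violating (b), the number of its disagreements on $x_1,\dots,x_m$ has mean $M\ge2\bar d$ and variance at most $M$. By Chebyshev's inequality, this number is at least $\bar d$ with conditional probability at least $1-4/M\ge1/2$. Hence (b) follows from (a). ∎

The next lemma is the main step. The idea of replacing a concept by a nearby one that is easier to specify appears, in a model-theoretic setting, in [15].

**Lemma 2.** There is a random candidate $f$ with $\mathbb E\,\mu_m(f\ne h^*)\le33\bar d^{\,2}/m$. It is determined by $h^*$, $\mu_1,\dots,\mu_m$, $x_1,\dots,x_m$, and independent coin tosses.

*Proof.* Put $\delta=32\bar d/m$ and $h_0=h^*$. For $t=1,\dots,m$, define

$$\mathcal N_t=\{h\in\mathcal H:\ h(x_s)=h_{t-1}(x_s)\text{ for all }s<t,\ \ \mu_t(h\ne h_{t-1})\le\delta\},$$

$$O_t=\{x:\ h(x)\ne h_{t-1}(x)\text{ for some }h\in\mathcal N_t\}.$$

If $x_t\in O_t$, toss a fair coin. On heads, let $h_t$ be the first member of $\mathcal N_t$ that disagrees with $h_{t-1}$ at $x_t$. In all other cases, let $h_t=h_{t-1}$. Note that $h_t(x_s)=h_s(x_s)$ for $s\le t$.

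Let $T$ be the number of tosses, and let $f$ be the candidate that agrees with $h_m$ on $x_1,\dots,x_m$.

*Step 1: there are few tosses.* Fix the tasks and the instances. Two different complete toss sequences first differ at some round $t$, so they give different values of $h_m(x_t)$. Hence there are at most $(m+1)^d$ such sequences. A sequence of length $T$ has probability $2^{-T}$, so the expected length equals the entropy. Therefore,

$$\mathbb E\,T\le d\log_2(m+1)\le\bar d,\qquad\mathbb P\{T>\bar d\}\le(m+1)^d2^{-\bar d}\le\frac1{2m}.$$

*Step 2: two bounds under $\mu_m$.* The objects $h_t$ and $O_t$ do not depend on later tasks. By (2),

$$\mathbb E\,\mu_m(h_m\ne h^*)\le\sum_t\mathbb E\,\mu_m(h_t\ne h_{t-1})=\sum_t\mathbb E\,\mu_t(h_t\ne h_{t-1})\le\delta\bar d, \tag{5}$$

$$\sum_t\mathbb E\,\mu_m(O_t)=\sum_t\mathbb E\,\mu_t(O_t)=\mathbb E\,T\le\bar d. \tag{6}$$

*Step 3: both $f$ and $h_m$ belong to most sets $\mathcal N_t$.* Condition on the tasks and on the copy in Lemma 1. Choose one representative in $\mathcal H$ for each labeling of the copy. For a representative $h'$, the process

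$$\exp\Big(\sum_{s\le t}\big[\tfrac12\mu_s(h'\ne h_{s-1})-\mathbb I\{h'(x_s)\ne h_{s-1}(x_s)\}\big]\Big)$$

is a supermartingale, because $1-(1-e^{-1})q\le e^{-q/2}$ for $q\in[0,1]$. By Markov's inequality and a union bound, except with probability $(m+1)^de^{-\bar d}\le1/(2m)$, all representatives satisfy

$$\sum_t\mu_t(h'\ne h_{t-1})\le2\sum_t\mathbb I\{h'(x_t)\ne h_{t-1}(x_t)\}+2\bar d. \tag{7}$$

Except with probability $3/m$, we thus have (7), both parts of Lemma 1, and $T\le\bar d$. We work on this event.

Let $h\in\{f,h_m\}$, and let $h'$ be its representative. Since $h(x_t)=h_t(x_t)$, we have $h(x_t)\ne h_{t-1}(x_t)$ for at most $\bar d$ rounds. By Lemma 1(a), the sum on the right of (7) is at most $2\bar d$. Using also Lemma 1(b),

$$\sum_t\mu_t(h\ne h_{t-1})\le6\bar d+2\bar d=\frac{m\delta}4.$$

Moreover, $h$ agrees with $h_{t-1}$ on $x_1,\dots,x_{t-1}$. Hence $h\in\mathcal N_t$ for at least $3m/4$ rounds.

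*Step 4: conclusion.* On the same event, $f$ and $h_m$ both belong to $\mathcal N_t$ for at least $m/2$ rounds. If $f(x)\ne h_m(x)$, one of the two disagrees with $h_{t-1}$ at $x$, so $x\in O_t$ in each of these rounds. Thus

$$\mathbb I\{f(x)\ne h_m(x)\}\le\frac2m\sum_t\mathbb I\{x\in O_t\}\qquad\text{for every }x.$$

Integrating with respect to $\mu_m$ and using (6) gives $\mathbb E\,\mu_m(f\ne h_m)\le(2\bar d+3)/m$. Adding (5) proves the lemma. ∎

*Proof of Theorem 1.* A second candidate gives the other term in the minimum. Let $m'=\min\{n,m\}\ge n/3$, so that $x_1,\dots,x_{m'}$ all come from $\mu_1$. Let $f'$ be the first classifier that agrees with $h^*$ on these instances. It is also the first classifier with its own labeling of $x_1,\dots,x_m$, so it is a candidate. Apply Lemma 1(b) with $m'$ in place of $m$, exchanging the roles of the sample and its copy. Together with (2), this gives

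$$\mathbb E\,\mu_m(f'\ne h^*)=\mathbb E\,\mu_1(f'\ne h^*)\le\frac{2\bar d+1}{m'}\le\frac{9\bar d}n.$$

By (2), one of $f$ and $f'$ therefore has expected loss at most $L_{j-W+1}+\varepsilon+\min\{33\bar d^{\,2}/m,\,9\bar d/n\}$ on each sample $t>m$.

Exponential weights over $K$ experts have total loss at most $(\eta L+\ln K)/(1-e^{-\eta})$, where $L$ is the total loss of any expert [16]. This quantity is at most $(1+\eta)(L+\ln K/\eta)$, and here $\ln K\le\bar d$. By (2), the expected loss of $\pi_t$ on sample $t$ equals $\mathbb E\,\ell(\pi_t,p_j)$. Taking expectations, dividing by $m$, and letting $\varepsilon\to0$ gives (3). ∎

## Appendix B. Proof of Theorem 2

The classifiers are indexed by the elements of a finite group. For each typical configuration of $R^2$ samples and a test instance, one generator preserves the samples and flips the test label. The difficulty is to define the classifiers on all instances while keeping the VC dimension close to $R$.

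### B.1 The class

Put $Q=8R^3$ and $\Lambda=\lceil\log_2(8R^2)\rceil$.

A *node* is a string over $[Q]$ of length at most $R$, and an *address* is a node of length $R$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\wedge v$ for the longest common prefix. A node *contains* the addresses that extend it. A *branch* of a node $v$ is a node that is not a prefix of $v$ but whose parent is a proper prefix of $v$. The node $v$ and its branches partition the addresses, and we call them the *cells* of $v$.

A *site* is a pair $z=(a,r)$ of an address $a$ and a *lifetime* $r\in[R]$. A *letter* is a pair $e=(v,S)$ of an address $v$, called the *pivot*, and a set of sites $S$ such that:

- **(i)** each cell of $v$ contains the address of at most one site of $S$;
- **(ii)** for each $s$ and $r$, at most $\Lambda$ sites $(a,r)\in S$ have $|a\wedge v|=s$.

Let $E$ be the finite set of letters. For a site $z$, let $E_z$ be the set of letters with $z\in S$. For a node $c$, let $E_c$ be the set of letters whose pivot is contained in $c$.

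Let $\Gamma$ be a group generated by the letters as involutions, and assume that it maps onto $\mathbb Z_2^E$ respecting the generators. For $g\in\Gamma$, the parity $\lambda_a(g)\in\{0,1\}$ of the number of letters with pivot $a$ in a word for $g$ is then well defined. We write $\Gamma[A]$ for the subgroup generated by $A\subseteq E$.

An *instance* is a pair $x=(z,K)$, where $z=(a,r)$ is a site and $K$ is a left coset of $\Gamma[E_z]$. We say that $g$ *reaches* $x$ if

$$g\,\Gamma[E_{c_1}]\cdots\Gamma[E_{c_l}]\cap K\ne\emptyset \tag{8}$$

for some $0\le l\le r$ and some branches $c_1,\dots,c_l$ of $a$ with $|c_1|\le\dots\le|c_l|$. Define

$$h_g(x)=\lambda_a(g)\,\mathbb I\{g\text{ reaches }x\},\qquad\mathcal H_\Gamma=\{h_g:g\in\Gamma\}.$$

### B.2 Legal words

A word over $E$ is *legal* for $z=(a,r)$ if it is a concatenation of words over $E_{c_1},\dots,E_{c_l}$ for branches as in (8). Deleting letters preserves legality.

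Two consecutive pivots $v_i\ne v_{i+1}$ of a word form a *turn at* the node $v_i\wedge v_{i+1}$. The turn *leaves* the child of that node that contains $v_i$. Suppose that neither pivot equals $a$. Then they lie in different branches of $a$ exactly when the turn is at a prefix of $a$. The second branch is shorter than the first exactly when the node left contains $a$. Hence a word is legal for $(a,r)$ if and only if:

> no pivot equals $a$, no turn leaves a node containing $a$, and fewer than $r$ turns are at prefixes of $a$.

A site $z$ is *exceptional* for a word $w$ if $w$ is illegal for $z$, but all the letters after its longest legal prefix belong to $E_z$.

**Lemma 3.** Every word has at most $4\Lambda R$ exceptional sites. Moreover, the words can be divided into $2^{O(R\log R)}$ types such that, for every site $z$ and word $w^+$, the legality of $ww^+$ for $z$ depends on $w$ only through its type.

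*Proof.* The empty word has no exceptional sites and forms its own type. Let $w$ have pivots $v_1,\dots,v_p$. Let $c^*$ be the shortest prefix of $v_p$ that is left by some turn, or $c^*=v_p$ if there is none.

Once a pivot extends a proper prefix $u$ of $c^*$, all later pivots extend $u$. Otherwise, some turn would leave a prefix of $u$, contradicting the choice of $c^*$.

Split $w$ into maximal runs whose pivots lie in the same cell of $c^*$. Let $\gamma_1,\dots,\gamma_J$ be these cells in order, so that $\gamma_J=c^*$, and let $u_i$ be the parent of $\gamma_i$. The preceding observation gives

$$u_1\preceq u_2\preceq\dots\preceq u_J.$$

The turn between runs $i$ and $i+1$ is at $u_i$ and leaves $\gamma_i$. Every turn within run $i$ is at a node that extends $\gamma_i$.

Put $J'=\min\{J,R+1\}$. Call a site *inner* if its address lies in one of $c^*,\gamma_1,\dots,\gamma_{J'}$, and *outer* otherwise.

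*Inner sites.* Each of these cells is left by a turn or equals $v_p$, so $w$ is illegal for all inner sites. Every exceptional site belongs to the last letter. Each $\gamma_i\ne c^*$ is a branch of $v_p$, so it holds at most one exceptional site by (i). The same applies to $c^*$ if it is never left, since then $c^*=v_p$.

If $c^*$ is left by the turn from $v_i$ to $v_{i+1}$, the exceptional sites in $c^*$ belong to letter $i+1$. Since $c^*$ is a branch of $v_{i+1}$, there is again at most one. In total, at most $R+2$ inner sites are exceptional.

*Outer sites.* Let $(a,r)$ be outer. Within the first $J'$ runs, no pivot equals $a$ and no turn leaves a node containing $a$. The turns there at prefixes of $a$ are those between runs $i$ and $i+1$ with $u_i\preceq a$, and these indices $i$ form an initial segment. There are three cases.

- If $J\le r$, then $J=J'$ and fewer than $r$ turns are at prefixes of $a$. The word is legal.
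- If $r<J$ and $u_r\not\preceq a$, all pivots from run $r$ onward lie in $u_r$, which does not contain $a$. The turns among them do not affect $a$, and the word is legal.
- If $r<J$ and $u_r\preceq a$, the longest legal prefix consists of the first $r$ runs.

In the third case, an exceptional site belongs to the first letter of run $r+1$. The pivot $v$ of that letter lies in $\gamma_{r+1}$, while $a$ lies in $u_r$ but not in $\gamma_{r+1}$. Thus $|u_r|\le|a\wedge v|\le|u_{r+1}|$. By (ii), at most $\Lambda(|u_{r+1}|-|u_r|+1)$ outer sites with lifetime $r$ are exceptional. The sum over $r<J'$ is at most $2\Lambda R$. Since $2\Lambda R+R+2\le4\Lambda R$, the first claim follows.

*Types.* Let the type of $w$ be $(v_p,|c^*|,\gamma_1,\dots,\gamma_{J'})$. There are at most $Q^RR(RQ+1)^{R+1}=2^{O(R\log R)}$ such tuples. By the cases above, the type determines the sites for which $w$ is legal. For each such site, it also determines the number of turns at prefixes of $a$, namely $\#\{i<J':u_i\preceq a\}$. This information and the last pivot determine the legality of $ww^+$. ∎

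### B.3 The VC dimension over a tree

Let $F$ be the group generated by $E$ with the relations $e^2=1$ only. Its Cayley graph, with edges $\{g,ge\}$, is a tree. A coset $K$ of $F[E_z]$ is a subtree whose edges carry letters of $E_z$.

The word of any walk from $g$ to $K$ contains the word of the shortest path as a subsequence. Hence $g$ reaches $(z,K)$ if and only if the shortest path from $g$ to $K$ is legal for $z$.

**Lemma 4.** The class $\mathcal H_F$ has VC dimension $O(R\log^2R)$.

*Proof.* Take $N$ distinct instances, and choose a vertex $g_x\in K$ for each instance $x=(z,K)$. Let $Y$ consist of these vertices and the vertices of degree at least three in the subtree they span. Then $|Y|\le2N$. Each component of the complement of $Y$ has at most two neighbors in $Y$, because three neighbors would have their median in that component.

Fix $g\in F$. Let $y_1,y_2$ be the neighbors of its component, possibly equal, or let $y_1=y_2=g$ if $g\in Y$. For an instance $x=(z,K)$ with $z=(a,r)$, the path from $g$ to $g_x$ passes through the vertex $y\in\{y_1,y_2\}$ that is nearer to $g_x$. Let $w$ be the word from $g$ to $y$, and let $w^+$ be the word of the shortest path from $y$ to $K$.

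If $ww^+$ is legal for $z$, then $g$ reaches $x$ and no pivot of $w$ equals $a$. Thus $h_g(x)=\lambda_a(y)$.

Suppose instead that $ww^+$ is illegal and $h_g(x)=1$. Then $y\in K$, since otherwise $ww^+$ would be the shortest path from $g$ to $K$. The word $w$ therefore consists of a legal path to $K$ followed by a path inside $K$, so $z$ is exceptional for $w$. Distinct instances whose cosets contain $y$ have distinct sites. By Lemma 3, this case occurs for at most $8\Lambda R$ instances in total.

The labeling given by $h_g$ is thus determined by $y_1$, $y_2$, the types of two words, and a set of at most $8\Lambda R$ instances. If the instances are shattered, then

$$2^N\le(2N)^2\,2^{O(R\log R)}\,(N+1)^{8\Lambda R},$$

which gives $N=O(R\log^2R)$. ∎

### B.4 Passing to a finite group

The lower bound needs a uniform distribution over the group, so we replace $F$ by a finite quotient.

A *coset cycle* of length $l\ge2$ in a group $G$ generated by $E$ is a sequence $(g_i,A_i)_{i\in\mathbb Z_l}$ with $g_i\in G$ and $A_i\subseteq E$ such that

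$$g_{i+1}\in g_iG[A_i],\qquad g_iG[A_{i-1}\cap A_i]\cap g_{i+1}G[A_i\cap A_{i+1}]=\emptyset.$$

We use the following theorem of Otto [13], also stated in [14, Lemma 3.3].

> For every finite group $G_0$ generated by a set $E$ of nontrivial involutions and every integer $l_0$, there is a finite group $G$ generated by $E$ as involutions that maps onto $G_0$ respecting the generators and has no coset cycle of length at most $l_0$.

We take $G_0=\mathbb Z_2^E$.

**Lemma 5.** Let $P\subseteq G$ and $l_0\ge\max\{3,|P|2^{|E|}\}$. The elements $g\in P$ have preimages $\tilde g\in F$ such that, for all $g,g'\in P$ and $A\subseteq E$,

$$g^{-1}g'\in G[A]\quad\Longrightarrow\quad\tilde g^{-1}\tilde g'\in F[A].$$

*Proof.* In this proof, a coset is a left coset of some $G[A]$. The absence of coset cycles of length two gives $G[A]\cap G[B]=G[A\cap B]$. Hence nonempty intersections of cosets are cosets, and each element of $G$ lies in $G[A]$ for a unique smallest set $A$.

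Suppose that cosets $K_i$, $i\in\mathbb Z_l$, satisfy $K_{i-1}\cap K_i\ne\emptyset$ and $K_{i-1}\cap K_i\cap K_{i+1}=\emptyset$ for all $i$. Choosing $g_i\in K_{i-1}\cap K_i$ then gives a coset cycle, so this is impossible for $3\le l\le l_0$. With $l=3$, it follows that any three pairwise intersecting cosets have a common element. Repeatedly replacing two cosets by their intersection extends this to all finite families.

Consider the intersection graph of the cosets $gG[A]$ with $g\in P$ and $A\subseteq E$. It has at most $l_0$ vertices, so by the preceding paragraph it has no induced cycle of length at least four. The maximal cliques of such a graph can be arranged in a tree in which the cliques containing any given vertex form a subtree [17].

Choose a common element $g_\kappa$ of each maximal clique $\kappa$. For $g\in P$, the singleton $\{g\}=gG[\emptyset]$ lies in exactly one maximal clique. This clique consists of all the cosets in the graph that contain $g$, and its common element is $g$.

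Lift one element $g_\kappa$ to $F$ arbitrarily. Extend the lift along each tree edge $\kappa\kappa'$ by a word for $g_\kappa^{-1}g_{\kappa'}$ over the smallest possible set of letters. If $g,g'\in P$ and $g^{-1}g'\in G[A]$, the coset $gG[A]$ belongs to every clique on the path between their cliques. All the words on this path then use only letters of $A$. ∎

Let $N$ exceed the VC dimension of $\mathcal H_F$ by one, and take $l_0=(N+2^N+N2^NR)2^{|E|}$. Suppose that $\mathcal H_G$ shatters $N$ instances. Let $P$ contain:

- an element $g_x\in K$ for each instance $x=(z,K)$;
- an element $g$ realizing each of the $2^N$ labelings;
- for each such $g$ that reaches $x$, the partial products of one factorization witnessing (8).

Apply Lemma 5 and put $\tilde x=(z,\tilde g_xF[E_z])$. If $g$ reaches $x$, the lifted partial products show that $\tilde g$ reaches $\tilde x$. The converse follows by projecting to $G$. Since $\lambda_a(\tilde g)=\lambda_a(g)$, the class $\mathcal H_F$ shatters the $N$ lifted instances, which is a contradiction.

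Therefore, the finite class $\mathcal H_G$ has VC dimension $O(R\log^2R)$. We add one dummy instance, labeled zero by all classifiers.

### B.5 The task sequence

For $g\in G$ and a node $u$, let $q_{g,u}$ be the law of the labeled instance

$$\big((z,gG[E_z]),\ \lambda_a(g)\big),$$

where $z=(a,r)$ is uniform among the sites with $u\preceq a$. The classifier $h_g$ has zero error on $q_{g,u}$, by (8) with $l=0$. Also, $q_{g,u}$ is the average of $q_{g,u'}$ over the children $u'$ of $u$.

Let $g$ be uniform on $G$, let $\omega$ be an independent uniform address, and let $\omega_s$ be its prefix of length $s$.

**Lemma 6.** Let $s_0<R$. Suppose that, for each $0\le s\le s_0$, a method receives a binomial number of samples from $q_{g,\omega_s}$, with mean at most $R$. Suppose that these numbers are independent of $(g,\omega)$. Then its expected error on $q_{g,\omega_{s_0}}$ is at least $3/8$.

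*Proof.* Let $v$ be the test address, and let $S$ consist of the test site and all the sampled sites. The addresses $v$ and $\omega$ share their first $s_0$ symbols. Given $v$ and the numbers of samples, the sampled sites are therefore independent. Those of level $s$ have uniform lifetimes and uniform addresses extending the first $s$ symbols of $v$.

Consider three events.

- Some sample of some level $s$ agrees with $v$ in symbol $s+1$. This has probability at most $R^2/Q\le1/16$.
- Two samples of the same level $s$ agree in symbol $s+1$. This has probability at most $R^3/(2Q)=1/16$.
- More than $\Lambda$ samples share both their level and their lifetime. Each of these at most $R^2$ counts is binomial with mean at most one, so this has probability at most $R^2/(\Lambda+1)!\le1/8$.

With probability at least $3/4$, none of them occurs. Then $e=(v,S)$ is a letter and no sampled address equals $v$.

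Condition on such sites, which are independent of $g$. Replacing $g$ by $ge$ preserves all the instances, including the test instance, because $e\in E_z$ for every $z\in S$. It also preserves all the sampled labels, and it flips the test label. Since $g$ is uniform, the conditional error is $1/2$. ∎

*Proof of Theorem 2.* Divide the tasks into consecutive stages $s=0,1,\dots$ of length $\tau=\max\{2b+1,\lceil k/R\rceil\}$, where the last stage may be shorter. There are at most $R$ stages. Put $\epsilon=\min\{1,R/(n\tau)\}$. Each task in stage $s$ gives weight $\epsilon$ to $q_{g,\omega_s}$ and weight $1-\epsilon$ to the dummy instance with label zero. For every fixed $g$, this sequence is noiseless and satisfies (1).

For at least half of the tasks $j$, task $\min\{j+b,k\}$ lies in the same stage as $j$. By Lemma 6, each such task has expected error at least $3\epsilon/8$. The averaged error is thus at least $3\epsilon/16$ for uniform $g$, and hence for some fixed $g$. The result follows from $\tau\le2(1+b+k/R)$. ∎

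## Appendix C. Proof of Theorem 3

Condition on the tasks. In the noiseless case, the sample removed from $D_j$ has law $p_j$ and is independent of the remaining samples. The expected error of $\hat h_j$ therefore equals the expected fraction of leave-one-out mistakes in $D_j$. These errors add up to at most $d/n$ over a block. There are at most $2k/W$ blocks, which gives the first bound.

In the general case, let $i$ and $i'$ be the first and last tasks of a block. Let $h^*$ be the first classifier with error within $\varepsilon$ of the infimum on $p_i$.

For $M$ independent samples, the expected supremum over $\mathcal H$ of the deviation of the total loss from its mean is $O(\sqrt{dM})$. This follows from symmetrization and chaining [18, Chapters 4–5], neither of which needs identical distributions. Comparing the empirical minimizer with $h^*$ and using (2), we obtain

$$\sum_{j=i}^{i'}\big(\mathbb E\,\ell(\hat h_j,p_j)-L_j\big)\le(W-1)(L_i-L_{i'})+W\varepsilon+O\big(\sqrt{dW/n}\big).$$

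The differences $L_i-L_{i'}$ add up to at most one over all blocks. Summing over blocks, dividing by $k$, and letting $\varepsilon\to0$ gives the second bound. ∎

## Appendix D. Proof of Theorem 4

Averaging (4) over $j$ gives an error of $O\big(d^2\log^3(2nk)/(nk)\big)$, where any rule can be used if $nj=1$. Theorem 3 with $W=b+1$ gives an error of $2d/(n(b+1))$. The upper bound follows because $n_b\le2\max\{n(b+1),nk/d\}$ and errors are at most one.

For the lower bound, suppose first that $d$ exceeds a suitable universal constant $d_0$. Choose an integer $R\asymp d/\log^2d$ with $2\le R\le d$ such that the class in Theorem 2 has VC dimension at most $d$. The bound follows from

$$\frac R{n(1+b+k/R)}\ge\Big(\frac Rd\Big)^2\frac d{n_b}.$$

For $d\le d_0$, take constant tasks and two classifiers that differ at a single instance of mass $1/(2nk)$. This instance is unobserved with probability at least $1/2$. The minimax error is then at least $1/(8nk)$, while $d/n_b\le d_0^2/(nk)$. ∎

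## Appendix E. Proof of Theorem 5

*Upper bounds.* If $\alpha<1$ and $W\ge\max\{1,\alpha k\}$, then $\sqrt{d/(nW)}\le\alpha$. Theorem 3 with $W=\lceil\alpha k\rceil$ thus gives $\mathcal E_b\lesssim\alpha$ whenever $b+1\ge\alpha k$. The case $\alpha=1$ is trivial.

For forward learning, we may assume $\alpha,\beta<1$. Put $W=\lceil k\max\{\alpha,\beta\}\rceil$. Apply Theorem 1 to task $j$ with window $W_j=\min\{j,W\}$ and $\eta=\sqrt{\bar d/m}$. The excess error is at most

$$L_{j-W_j+1}-L_j+O\big(\log^2(2nk)\big)\left(\sqrt{\frac d{nW_j}}+\min\Big\{\frac{d^2}{nW_j},\frac dn\Big\}\right).$$

If $nW_j=1$ or $\bar d>m$, this bound holds for any rule.

In the sum over $j$, each decrement $L_i-L_{i+1}$ appears at most $W-1$ times. The averages of $W_j^{-1/2}$ and $W_j^{-1}$ are at most $3/\sqrt W$ and $(2+\ln k)/W$, respectively. Finally, $W\ge\beta k$ gives $\min\{d^2/(nW),d/n\}\le\beta$. Hence $\mathcal E_0\lesssim(\alpha+\beta)\log^3(2nk)$.

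*The lower bound $\alpha$, for every $b$.* Take $d$ equally likely instances and the class of all their labelings. Put $\gamma=\alpha/4$, and divide the tasks into blocks of length $W=\lceil2\gamma k\rceil$. In each block, instance $x$ has label one with probability $(1+\theta_x)/2$.

The biases $\theta_x$ evolve independently, starting from uniform values in $\{-\gamma,\gamma\}$. At each block boundary, a bias that is not yet frozen becomes $\theta_x/\gamma$ with probability $\gamma$, and then stays frozen. Otherwise, it is redrawn uniformly from $\{-\gamma,\gamma\}$. This sequence satisfies (1).

There are at most $1/(2\gamma)$ boundaries, so each bias never freezes with probability at least $1/2$. On this event, its signs in the different blocks are independent and uniform. Fix one block and all the other biases. The two possible signs give data distributions with Kullback–Leibler divergence at most

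$$\frac{nW}d\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2n}d+\frac{6\gamma^3nk}d\le\frac9{32}.$$

By Pinsker's inequality, every method predicts against the sign with probability at least $1/4$. The excess error at each instance is always nonnegative, so $\mathcal E_b\ge\gamma/8$.

*The lower bound $\beta/\log^2(2d)$, for $b=0$.* We always have $\beta\le\min\{1,\sqrt{d/n}\}$ and $\beta^3\le d^2/(nk)$. Thus $\beta\lesssim\alpha$ for bounded $d$, and we may assume that $d$ is large.

Take an integer $R\asymp d/\log^2d$ with a sufficiently small constant, and put

$$\beta_R=\min\Big\{1,\frac Rn,\frac R{\sqrt{nk}}\Big\}\gtrsim\frac\beta{\log^2d}.$$

If $\beta_R\le1/R$, then $\beta_R^3\le R/(nk)$, so $\beta_R\le\alpha$ and the preceding lower bound suffices. Otherwise, let $I=\lceil1/\beta_R\rceil\le R$.

Take $I$ disjoint copies of the instances $(z,K)$ of $\mathcal H_G$, each with total mass $1/(2I)$. Put the remaining mass on a dummy instance labeled zero. Each classifier equals some $h_g$ on one copy, is constant on each of the other copies, and is zero on the dummy instance. Let $d_R=O(R\log^2R)$ bound the VC dimension of $\mathcal H_G$. The new class realizes at most $I2^I(eN/d_R)^{d_R}$ labelings of $N\ge d_R$ instances. Its VC dimension is therefore $O(R\log^2R)$, which is at most $d$ by the choice of $R$.

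Divide the tasks into at most $I$ epochs of length $\lceil k/I\rceil$. Divide each epoch into at most $R$ stages of length $\tau=\lceil k/(IR)\rceil$. In both divisions, the last part may be shorter. Draw an independent uniform pair $(g,\omega)$ for each copy. The conditional distribution on copy $i$ is as follows.

- Before epoch $i$, it is the average of $q_{g,\omega_0}$ over $g\in G$.
- In stage $s$ of epoch $i$, it is $q_{g,\omega_s}$.
- After epoch $i$, it is a point mass at one labeled instance drawn from its last distribution.

Each transition preserves the conditional mean, so (1) holds.

On a copy whose epoch has not started, the label is uniform given the instance. Indeed, for $z=(a,r)$, multiplying $g$ by the letter $(a,\{z\})$ preserves the instance and flips the label. Every rule therefore has error $1/2$ on these copies. On all the remaining copies simultaneously, some classifier in the class has zero error.

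The expected number of samples from the current copy in one stage is at most

$$\frac{n\tau}{2I}\le\frac12\Big(n\beta_R+\frac{nk\beta_R^2}R\Big)\le R.$$

All the other available data are independent of the pair $(g,\omega)$ of that copy. By Lemma 6, every task has expected excess error at least $3/(16I)\ge3\beta_R/32$. ∎
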